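\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\Large Sharp finite element error estimates for the state system of a family of optimal control problems governed by an elliptic variational inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Olguin and Tarzia proved an $H^1$ error bound of order $h^{(r-1)/2}$ for the linear finite element approximation of an obstacle problem with Robin and flux boundary conditions, when the state belongs to $H^r$. We determine the exact worst-case order, for a fixed Robin coefficient, on quasi-uniform meshes of a polytope in $\mathbb R^n$ whose flux boundary contains part of a convex edge. For data bounded in $L^2$ and states bounded in $H^r$, $3/2\le r\le2$, the interpolation order $h^{r-1}$ holds only if $r=3/2$, or if $n\le3$ and $r<2$. The exact order is $h|\log h|^{1/2}$ if $r=2$ and $n\le4$, and it has an explicit exponent below $r-1$ if $3/2<r<n/2$. On a square, one fixed datum with an $H^2$ state already excludes first-order convergence. If the data are bounded only in the dual of $H^1$, as in the original proof, the exact order for states bounded in $H^2$ is $h^{n/(2n-2)}$ for $n\ge3$. With no bound on the data it is $h^{1/2}$ for $n\le3$.
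\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded polytope with Lipschitz boundary. The boundary is split into disjoint measurable parts $\Gamma_1$ and $\Gamma_2$, with $meas(\Gamma_1)>0$. Given a heat transfer coefficient $\alpha>0$, an exterior temperature $b>0$, an internal energy $g$ and a heat flux $q$, Olguin and Tarzia \cite{OT} study the free boundary system
\begin{gather}
u\ge0,\qquad -\Delta u-g\ge0,\qquad u(-\Delta u-g)=0\quad\text{in }\Omega,\\
-\frac{\partial u}{\partial n}=\alpha(u-b)\ \text{ on }\Gamma_1,\qquad -\frac{\partial u}{\partial n}=q\ \text{ on }\Gamma_2 .
\end{gather}
To write its weak form, put
\[
V=H^1(\Omega),\quad H=L^2(\Omega),\quad Q=L^2(\Gamma_2),\quad R=L^2(\Gamma_1),\quad K_+=\{v\in V: v\ge0\},
\]
\[
a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\quad a_\alpha(u,v)=a(u,v)+\alpha(u,v)_R,\quad \ell(v)=(g,v)_H-(q,v)_Q,
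\]
and let $\|\cdot\|_r$ be the norm of $H^r(\Omega)$. For $g\in H$ and $q\in Q$, the system $(S_\alpha)$ asks for $u\in K_+$ with
\begin{equation}\label{S}
a_\alpha(u,v-u)\ge \ell(v-u)+\alpha(b,v-u)_R\qquad\forall v\in K_+ .
\end{equation}
It has a unique solution, because $a_\alpha(v,v)\ge c\min\{1,\alpha\}\|v\|_V^2$. At points of $\Gamma_2$ where $u$ vanishes, \eqref{S} only gives $\partial u/\partial n+q\ge0$. Thus \eqref{S} contains a Signorini condition.

In \cite{BT,OT}, $(S_\alpha)$ is the state system for the minimization of the cost $J_\alpha(g)=\frac12\|u\|_H^2+\frac M2\|g\|_H^2$, with $M>0$. The convergence rates in \cite{OT} rest on the estimate
\begin{equation}\label{OTest}
\|u-u_h\|_V\le C(\alpha)\,h^{(r-1)/2}\qquad\text{if }u\in H^r(\Omega),\ 1<r\le2,
\end{equation}
for the piecewise linear approximation $u_h$ \cite[Lemma 2.2]{OT}. The Dirichlet version is in \cite{OT0}. The proof of \eqref{OTest} uses the data only through $\|\ell\|_{V'}$.

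For the obstacle problem with Dirichlet conditions, an $L^2$ load and an $H^2$ solution, the error is $O(h)$ \cite{Falk,BHR}. With a multiplier on the boundary, the same argument gives $h^{(2r-1)/4}$ for $r\ge3/2$, that is, $h^{3/4}$ for $r=2$. For Signorini's problem with no further hypothesis on the contact set, Hild and Renard \cite{HR} lowered this to $h|\log h|^{1/2}$ in the plane. Drouet and Hild \cite{DH} then reached the optimal order $h^{r-1}$ in dimensions two and three. They use the fact that their multiplier is a normal stress and so inherits regularity from the solution. In $(S_\alpha)$ the multiplier contains $q$ and is merely square integrable. Errors in other norms are studied in \cite{CH,CM}, and \cite{CM} gives counterexamples to second-order convergence in $L^p$. The recent continuation \cite{BOT} of the double-limit analysis obtains the order $h^{r-1}$ for a limit problem without obstacle.

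Our objective is to find exactly how far \eqref{OTest} can be improved. One might expect $h^{r-1}$, but this is false, even in the plane. For $3/2\le r\le2$ define
\begin{equation}\label{rate}
\rho_{n,r}(h)=\begin{cases}
h^{r-1}&\text{if } r=3/2,\text{ or if }n\le3\text{ and }r<2,\\
h|\log h|^{1/2}&\text{if } r=2\text{ and } n\le4,\\
h^{\sigma},\quad \sigma=\dfrac{(n-2)(2r-1)}{2(2n-1-2r)},&\text{if } 3/2<r<n/2.
\end{cases}
\end{equation}
In the last case $\sigma<r-1$. On quasi-uniform meshes, we prove that the error is $O(\rho_{n,r}(h))$ when $\|u\|_r$, $\|g\|_H$ and $\|q\|_Q$ are bounded. We also prove that this order is attained when $\Gamma_2$ contains part of a convex edge. To our knowledge the lower bounds beyond the interpolation order are new, as are the matching upper bounds for $r>3/2$.

Several ideas come from earlier work. Sorting boundary patches by the measure of their contact set is taken from \cite{HR,DH}. The density of the holes in two of our examples is the critical density of Cioranescu and Murat \cite{CiMu}. Nochetto and Wahlbin \cite{NW} found a related obstruction, for positive linear operators at extreme points of the domain.

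Section 2 contains the tools for the upper and lower bounds. Section 3 gives the exact orders for data bounded in $L^2$, for data bounded in $V'$, and for arbitrary data. They are summarized in Table 1. All results concern the state associated with a given control.

\section{Properties of the discretization of the system $(S_\alpha)$}

Let $\tau_h$ be a conforming triangulation of $\Omega$. We assume that each simplex has diameter at most $h$ and contains a ball of radius $\kappa h$, with $\kappa>0$ fixed, and that $h$ is sufficiently small. Let $V_h$ be the space of continuous piecewise affine functions and let $K_{+h}=K_+\cap V_h$. The discrete state $u_h\in K_{+h}$ is defined by
\begin{equation}\label{Sh}
a_\alpha(u_h,v_h-u_h)\ge \ell(v_h-u_h)+\alpha(b,v_h-u_h)_R\qquad\forall v_h\in K_{+h},
\end{equation}
and the error is denoted by $\eta=u-u_h$. Positive constants $c$, $C$, and the smallness of $h$, depend only on $\Omega,\Gamma_1,\kappa,r,b$, unless we indicate otherwise.

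The nodal basis function of a node $z$ is $\varphi_z$, and its support is $\omega_z$. Interior nodes are at distance at least $ch$ from $\partial\Omega$, and
\begin{equation}\label{nodal}
\Big\|\sum_z d_z\varphi_z\Big\|_V^2+h^{-2}\Big\|\sum_z d_z\varphi_z\Big\|_H^2\le Ch^{n-2}\sum_z d_z^2 .
\end{equation}
The multiplier of \eqref{S} is the functional
\[
\lambda(v)=a_\alpha(u,v)-\ell(v)-\alpha(b,v)_R .
\]
Inequality \eqref{S} is equivalent to the two conditions $\lambda\ge0$ on $K_+$ and $\lambda(u)=0$. The following lemma is classical in substance: part a) is a form of Falk's inequality, and part b) is a Lewy--Stampacchia inequality.

\begin{lemma}\label{L1}
a) For all $v_h\in K_{+h}$,
\[
a_\alpha(\eta,\eta)\le a_\alpha(u-v_h,u-v_h)+2\lambda(v_h).
\]
b) For all $v\in K_+$,
\[
0\le\lambda(v)\le\int_{\{u=0\}}|g|\,v\,dx+\int_{\Gamma_2\cap\{u=0\}}|q|\,v\,ds .
\]
\end{lemma}

\begin{proof}
a) The function $u_h$ minimizes $I(v)=\frac12a_\alpha(v,v)-\ell(v)-\alpha(b,v)_R$ over $K_{+h}$. Moreover $I(v)-I(u)=\frac12a_\alpha(v-u,v-u)+\lambda(v)$ and $\lambda(u_h)\ge0$.

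b) Put $v_\eps=(v-u/\eps)^+$. Since $0\le v-v_\eps\le u/\eps$, we have $\lambda(v)=\lambda(v_\eps)$. As $\eps\to0$,
\[
a(u,v_\eps)\le\int_{\{0<u<\eps v\}}|\nabla u||\nabla v|\,dx\to0 ,
\]
and $v_\eps$ decreases to $v1_{\{u=0\}}$ in $\Omega$ and on $\partial\Omega$. The term $\alpha(u-b,v_\eps)_R$ therefore has a nonpositive limit, and dominated convergence gives the result.
\end{proof}

We now construct a quasi-interpolant that is valid in every dimension. Let $u\in K_+\cap H^r(\Omega)$, $1<r\le2$, and extend $u$ boundedly to $H^r(\mathbb R^n)$. For a node $z$, let $B_z=B(z,10h)$ and let $P_z$ be the $L^2(B_z)$-projection of $u$ onto the affine functions. Put
\[
f_z=P_z-u,\qquad \xi_z=h^{r-n/2}|u|_{H^r(B_z)},\qquad w_z=P_z(z),\qquad w_h=\sum_z w_z\varphi_z .
\]
By the Bramble--Hilbert lemma (see \cite{DS} for fractional $r$), the $H^r$ norm of $f_z$ on $B_z$, computed in the variable $x/h$, is at most $C\xi_z$. The trace and Sobolev theorems then give
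\begin{equation}\label{trace}
h^{-(n-1)/p}\|f_z\|_{L^p(\partial\Omega\cap B_z)}\le\gamma_p\,\xi_z .
\end{equation}
Here $\gamma_p=C$ if $p=2$, if $r>n/2$ and $p=\infty$, or if $r<n/2$ and $p=2(n-1)/(n-2r)$. If $r=n/2$, every $2\le p<\infty$ is allowed, with $\gamma_p=C\sqrt p$. This last bound is the embedding $\|v\|_{L^p(\mathbb R^k)}\le C\sqrt p\,\|v\|_{H^{k/2}(\mathbb R^k)}$, a consequence of the Hausdorff--Young and H\"older inequalities.

Let $\Sigma$ be the union of the $(n-2)$-dimensional faces of $\Omega$. There is $L=L(\Omega)$ such that, if $\dist(z,\Sigma)>Lh$, then $\Omega\cap B_z$ is the intersection of $B_z$ with a half-space. We call such nodes \emph{regular} and the others \emph{exceptional}. Define
\[
\zeta_z=\begin{cases}\xi_z,&z\text{ regular},\\ \xi_z+h|\nabla P_z|,&z\text{ exceptional},\end{cases}
\qquad
m_r(h)=\begin{cases}h^{r-1},&r<2,\\ h|\log h|^{1/2},&r=2.\end{cases}
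\]
For a boundary node $z$, put $Z_z=\{x\in\Gamma_2:|x-z|\le h,\ u(x)=0\}$ and $\theta_z=h^{1-n}meas(Z_z)$. We shall often use the identity
\begin{equation}\label{mid}
2P_z(x)=P_z(y)+P_z(2x-y).
\end{equation}

\begin{lemma}\label{L2}
a) We have $\|u-w_h\|_V+h^{-1}\|u-w_h\|_H\le Ch^{r-1}\|u\|_r$, and
\[
h^{n-2}\sum_z\xi_z^2\le Ch^{2r-2}\|u\|_r^2,\qquad h^{n-2}\sum_z\zeta_z^2\le Cm_r(h)^2\|u\|_r^2 .
\]
b) For every node $z$, $P_z\ge-C\zeta_z$ on $\overline\Omega\cap B(z,5h)$.

\noindent c) If $z$ is a boundary node with $\theta_z>0$ and $p$ is as in \eqref{trace}, then
\[
|w_z|\le C\big(\zeta_z+\gamma_p\theta_z^{-1/p}\xi_z\big).
\]
\end{lemma}

\begin{proof}
a) The bound for $\sum\xi_z^2$ follows from the bounded overlap of the balls $B_z$. On a simplex with vertices $y$ and $z$ we have $|P_y-P_z|\le C(\xi_y+\xi_z)$, and the estimate for $u-w_h$ follows as usual. Next,
\begin{equation}\label{gradP}
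h^n|\nabla P_z|^2\le C\|\nabla u\|_{L^2(B_z)}^2+Ch^{n-2}\xi_z^2 .
\end{equation}
So it suffices to bound the $L^2$ norm of $\nabla u$ on the $Ch$-neighbourhood of an $(n-2)$-plane by $Cm_r(h)\|u\|_r$. On a two-dimensional disc $D$ of radius $Ch$, H\"older's inequality gives $\|v\|_{L^2(D)}\le Ch^{1-2/p}\|v\|_{L^p(\mathbb R^2)}$. Take $p=2/(2-r)$ if $r<2$ and $p=|\log h|$ if $r=2$. We obtain $\|v\|_{L^2(D)}\le Cm_r(h)\|v\|_{H^{r-1}(\mathbb R^2)}$. Now apply this to $\nabla u$ on the planes orthogonal to the given $(n-2)$-plane, and integrate the squares.

b) Since $u\ge0$, we have $P_z\ge f_z$ in $\Omega$ and on $\partial\Omega$. Let $z$ be regular and let $x\in\overline\Omega\cap B(z,7h)$. If $x\in\partial\Omega$, then $P_z(x)$ is the mean of $P_z$ over the boundary disc with centre $x$ and radius $h$. If $\dist(x,\partial\Omega)\ge h$, it is the mean over $B(x,h)$. In both cases $P_z(x)\ge-C\xi_z$. Every other point of $\overline\Omega\cap B(z,5h)$ lies on a segment joining points of these two kinds.

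If $z$ is exceptional, the mean of $P_z$ over a simplex containing $z$ is at least $-C\xi_z$, and the oscillation of $P_z$ on $B_z$ is at most $C\zeta_z$.

c) For $x\in Z_z$ we have $w_z\le2P_z(x)+C\zeta_z$. If $z$ is regular, this follows from b) and \eqref{mid} with $y=z$, because $2x-z\in\partial\Omega$. If $z$ is exceptional, it follows from b) and the bound on the oscillation. On $Z_z$ we have $P_z=f_z$. Averaging over $Z_z$ and using \eqref{trace} gives the upper bound for $w_z$. The lower bound is b).
\end{proof}

For the lower bounds we write $x=(x_1,x_2,x'')$, where $x''$ is absent if $n=2$, and we assume that $\Gamma_2$ contains part of a convex edge (a convex corner if $n=2$):

\medskip
\noindent\textbf{Hypothesis (G)}. In suitable Cartesian coordinates there are a ball $B$ centred at $0$ and a number $\delta>0$ such that $\Omega\cap B=\{x\in B:|x_2|<\delta x_1\}$ and $\partial\Omega\cap B\subset\Gamma_2$.
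\medskip

Fix $\chi_0\in C_c^\infty(B)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $\frac12B$.

\begin{lemma}\label{L3}
Assume (G). Let $\tilde u\in H^2(\Omega)$, $\mu\in H$ and $\nu\in Q$ be nonnegative and supported in $\frac12B$, with $\mu\tilde u=0$ and $\nu\tilde u=0$. Put
\[
u=b(1-\chi_0)+\tilde u,\qquad g=-\Delta u-\mu,\qquad q=-\frac{\partial u}{\partial n}+\nu .
\]
Then $u$ solves \eqref{S} for every $\alpha>0$, with $\lambda(v)=(\mu,v)_H+(\nu,v)_Q$ and $\ell=a(u,\cdot)-\lambda$. Moreover, for each node $z$ with $\omega_z\subset B$:

\noindent a) If $u_h(z)>0$, then $\|\nabla\eta\|_{L^2(\omega_z)}\ge ch^{1-n/2}\lambda(\varphi_z)$.

\noindent b) Let $T$ be a simplex with vertices $z$ and $y$, and let $\beta>0$. Suppose that $\lambda(\varphi_z)\ge\beta h^{n-1}$ and that $\nabla u\cdot(z-y)\ge\beta h$ on at least half of $T$. Then $\|\nabla\eta\|_{L^2(\omega_z)}\ge c\beta h^{n/2}$.
\end{lemma}

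\begin{proof}
Since $u=b$ near $\Gamma_1$, Green's formula gives the expressions for $\lambda$ and $\ell$. Hence $\lambda\ge0$ on $K_+$ and $\lambda(u)=0$.

If $u_h(z)>0$, we may test \eqref{Sh} with $u_h\pm t\varphi_z$ for small $t$. This gives $a(\eta,\varphi_z)=\lambda(\varphi_z)$, which proves a), and also proves b) in this case. If $u_h(z)=0$, then $\nabla u_h\cdot(z-y)=-u_h(y)\le0$ on $T$. So $|\nabla\eta|\ge\beta$ on at least half of $T$.
\end{proof}

Several examples are built on a flat part of the boundary. For these we fix a ball $B'\subset\frac12B$ such that, in new coordinates $x=(x',x_n)$ centred at its centre, $\Omega\cap B'=B'\cap\{x_n>0\}$. We also fix $\chi\in C_c^\infty(B')$ with $0\le\chi\le1$ and $\chi=1$ on $\frac12B'$.

For small $d>0$, let $y_1,\dots,y_N$ be the points of $d\mathbb Z^{n-1}\times\{0\}$ in $\frac14B'$, so that $N\asymp d^{1-n}$. The half-balls $U_j=\Omega\cap B(y_j,d/2)$ are disjoint. Let $D_j$ be the flat face of $U_j$ and let $\bar v_j$ be the mean of $v$ over $D_j$. For $n\ge3$ we have the scale-invariant Sobolev--Poincar\'e inequalities
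\begin{equation}\label{SP}
\|v-\bar v_j\|_{L^{2n/(n-2)}(U_j)}+\|v-\bar v_j\|_{L^{2(n-1)/(n-2)}(D_j)}\le C\|\nabla v\|_{L^2(U_j)} .
\end{equation}

\section{Exact orders of convergence}

\subsection{Data bounded in $L^2$}

\begin{theorem}\label{T1}
Let $g\in H$, $q\in Q$ and $u\in H^r(\Omega)$, with $3/2\le r\le2$. Then
\[
\|u-u_h\|_V\le C\Big(\frac{1+\alpha h}{\min\{1,\alpha\}}\Big)^{1/2}\rho_{n,r}(h)\,\big(\|u\|_r+\|g\|_H+\|q\|_Q\big).
\]
\end{theorem}

\begin{proof}
Fix $\theta\in(0,1]$ and an exponent $p$ as in \eqref{trace}. Put $v_z=0$ if $z$ is a boundary node with $\theta_z\ge\theta$, and $v_z=w_z^+$ otherwise. Then $v_h=\sum v_z\varphi_z\in K_{+h}$. By Lemma \ref{L2} b) and c),
\[
|v_z-w_z|\le Cd_z,\qquad\text{where } d_z=\zeta_z+\gamma_p\theta^{-1/p}\xi_z .
\]
Let $X=\big(m_r(h)+\gamma_p\theta^{-1/p}h^{r-1}\big)\|u\|_r$. By Lemma \ref{L2} a) and \eqref{nodal},
\[
h^{n-2}\sum_z d_z^2\le CX^2,\qquad \|u-v_h\|_V+h^{-1}\|u-v_h\|_H\le CX .
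\]
The trace inequality $\|v\|_R^2\le C\|v\|_H\|v\|_V$ then gives $a_\alpha(u-v_h,u-v_h)\le C(1+\alpha h)X^2$.

We bound $\lambda(v_h)$ by Lemma \ref{L1} b). The volume integral is at most $\|g\|_H\|v_h-u\|_H\le ChX\|g\|_H$. Only boundary nodes with $0<\theta_z<\theta$ contribute to the boundary integral. For these nodes, Lemma \ref{L2} c) and $p\ge2$ give $v_z\theta_z^{1/2}\le C\theta^{1/2}d_z$. So the boundary integral is at most
\[
\sum_z v_z(\theta_zh^{n-1})^{1/2}\|q\|_{L^2(Z_z)}\le C(h\theta)^{1/2}X\|q\|_Q .
\]
Lemma \ref{L1} a) now yields
\[
a_\alpha(\eta,\eta)^{1/2}\le C(1+\alpha h)^{1/2}\big(X+h\|g\|_H+(h\theta)^{1/2}\|q\|_Q\big).
\]
It remains to choose the parameters.
\begin{itemize}
\item If $r=3/2$, take $p=2$ and $\theta=1$.
\item If $r>3/2$ and $n\le3$, take $p=\infty$ and $\theta=h$.
\item If $r=2$ and $n=4$, take $p=|\log h|$ and $\theta=h$.
\item If $3/2<r<n/2$, take $p=2(n-1)/(n-2r)$ and $\theta=h^{(n-1)(2r-3)/(2n-1-2r)}$. Then $\theta^{-1/p}h^{r-1}=(h\theta)^{1/2}=h^\sigma$ and $m_r(h)\le Ch^\sigma$. \qedhere
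\end{itemize}
\end{proof}

\begin{theorem}\label{T2}
Assume (G) and let $3/2\le r\le2$. For each small $h$ there are data $g\in H$ and $q\in Q$, independent of $\alpha$ and of the choice of $\tau_h$, such that
\[
\|u\|_r+\|g\|_H+\|q\|_Q\le C\qquad\text{and}\qquad\|u-u_h\|_V\ge c\,\rho_{n,r}(h).
\]
\end{theorem}

\begin{proof}
We apply Lemma \ref{L3} three times, always with $\mu=0$.

\medskip
\noindent\emph{A) The order $h^{r-1}$.} Let $W=e^{-x_n/h}\cos(x_1/h)$, $\tilde u=h^{r-1/2}\chi(1+W)$ and $\nu=0$. We have $\|\chi W\|_k\le Ch^{1/2-k}$ for $k=0,1,2$, so $\|u\|_r\le C$ by interpolation. Since $W$ is harmonic, $\|g\|_H\le C$. Since $r\ge3/2$, $\|q\|_Q\le C$.

At least $ch^{1-n}$ simplices $T\subset\frac12B'$ have a facet on $\{x_n=0\}$. After rescaling by $1/h$, each of them contains a ball of radius $\kappa$ in the strip $0<x_n<1$. The function $e^{-x_n}\cos x_1$ is periodic in $x'$ and is not affine on any ball. By compactness, $\|\nabla W-\mathbf c\|_{L^2(T)}^2\ge ch^{n-2}$ for all constant vectors $\mathbf c$. As $\nabla u_h$ is constant on $T$, summation gives $\|\nabla\eta\|_H^2\ge ch^{2r-2}$.

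\medskip
\noindent\emph{B) The order $h|\log h|^{1/2}$ for $r=2$.} We use the coordinates of (G). Choose $\psi\in C_c^\infty((0.95,1.25))$ with $0\le\psi\le1$ and $\psi=1$ on $[0.98,1.22]$. Choose a smooth cutoff $\chi_1(x'')\ge0$ with small support, equal to $1$ for $|x''|\le r_0$. If $n=2$, let $\chi_1=1$. For large $s$, put $t=\log(1/x_1)$ and $\eps=e^{-1.25s}$, and define in $B$
\begin{equation}\label{block}
\tilde u_s=\sqrt s\,\chi_1(x'')\,x_1\,\psi(t/s),\qquad
\nu_s=\eps^{-1/2}\,1_{\{\eps/2<x_1<\eps,\ |x''|<r_0\}} .
\end{equation}
Then $\nu_s\tilde u_s=0$ and $\|\nu_s\|_Q\le C$.

We have $|\partial_{x_1}^2\tilde u_s|\le Cs^{-1/2}/x_1$, and the section of $\Omega\cap B$ at height $x_1$ has measure at most $Cx_1$. Therefore
\[
\|\partial_{x_1}^2\tilde u_s\|_H^2\le \frac Cs\int_{0.95s}^{1.25s}dt\le C .
\]
The other derivatives of order at most two are $O(\sqrt s)$ on a set of measure $O(e^{-1.9s})$. Hence $\|\tilde u_s\|_2\le C$, and the data given by Lemma \ref{L3} are bounded in $H\times Q$.

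Suppose now that
\begin{equation}\label{window}
s\le|\log h|\le1.2\,s .
\end{equation}
Then $\eps\ge h^{5/4}$, while $\eps$ and $e^{-1.22s}$ are both $o(h)$. The edge is a union of $(n-2)$-dimensional faces of $\tau_h$. So there are at least $ch^{2-n}$ simplices $T\subset\{|x''|<r_0\}$ with a facet $F\subset\partial\Omega$ that has an $(n-2)$-dimensional face on the edge. Let $z$ be the vertex of $F$ off the edge, and let $y$ be another vertex of $F$. Then $ch\le z_1\le h$ and $\varphi_z=x_1/z_1$ on $F$. The sections of $F$ at heights $x_1\le\eps$ have measure at least $ch^{n-2}$. It follows that
\[
\lambda(\varphi_z)\ge c\,\eps^{-1/2}\cdot\frac\eps h\cdot\eps h^{n-2}\ge c\,h^{-1/8}h^{n-1}.
\]
On $T$ we have $x_1\le h\le e^{-s}$. Thus $u=\sqrt s\,x_1$ on $T\cap\{x_1>e^{-1.22s}\}$, which is more than half of $T$. On this set $\nabla u\cdot(z-y)=\sqrt s\,z_1$.

So Lemma \ref{L3} b) applies with $\beta=c\sqrt s$. The patches $\omega_z$ have bounded overlap, and each node arises from boundedly many simplices. We conclude that
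\begin{equation}\label{edge}
\|\nabla\eta\|_H^2\ge c\,h^{2-n}\,s\,h^n=c\,s\,h^2 .
\end{equation}
The choice $s=|\log h|$ finishes this case.

\medskip
\noindent\emph{C) The order $h^\sigma$ for $3/2<r<n/2$.} Put
\[
d=h^{(n-2)/(n-1)},\qquad \eps=h^{2(n-2)/(2n-1-2r)},\qquad A=h^\sigma .
\]
Then $\eps=o(h)$, $h=o(d)$ and $N\asymp h^{2-n}$. Moreover,
\begin{equation}\label{balance}
A^2=h^{n-2}\eps^{2r-n}=h^{2-n}\eps^{n-1}.
\end{equation}
Let $\phi\in C_c^\infty(B(0,2))$ satisfy $0\le\phi\le1$ and $\phi=1$ on $B(0,1)$. Let $W$ be the Poisson extension to $\{x_n>0\}$ of the boundary function $w=\sum_j\phi((\cdot-y_j)/\eps)$, so that $0\le W\le1$. Define
\[
\tilde u=A\chi(1-W),\qquad \nu=A^{-1}\ \text{on the discs }\partial\Omega\cap B(y_j,\eps),\qquad \nu=0\ \text{elsewhere}.
\]
Then $\nu\tilde u=0$, and $\|\nu\|_Q\le C$ by \eqref{balance}.

The terms of $w$ have disjoint supports. Interpolating between $L^2$ and $H^2$ gives $\|w\|_{H^{r-1/2}}^2\le CN\eps^{n-2r}\le CA^{-2}$. By the Fourier transform, $C\|w\|_{H^{r-1/2}}$ bounds the $H^r$ norm of $W$ on a fixed strip. Since $r\ge3/2$, it also bounds the $L^2$ norm of $\partial_{x_n}W$ on $\{x_n=0\}$. As $W$ is harmonic, we obtain $\|u\|_r+\|g\|_H+\|q\|_Q\le C$.

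The mass of $\nu$ on one disc is a constant times $\eps^{n-1}/A=Ah^{n-2}$. Each disc meets boundedly many patches. So for each $j$ there is a boundary node $z$ with $|z-y_j|\le2h$ and $\lambda(\varphi_z)\ge cAh^{n-2}$. We claim that
\begin{equation}\label{cell}
\|\nabla\eta\|_{L^2(U_j)}^2+\|\eta\|_{L^2(D_j)}^2\ge cA^2h^{n-2}.
\end{equation}
If $u_h(z)>0$, this is Lemma \ref{L3} a). If $u_h(z)=0$, take a boundary facet $F$ containing $z$. The function $A-u_h$ is affine on $F$ and equals $A$ at $z$. It coincides with $\eta$ outside a subset of $F$ of measure $O(\eps^{n-1})=o(h^{n-1})$. By equivalence of norms on affine functions, $\|\eta\|_{L^2(F)}^2\ge cA^2h^{n-1}$. On the other hand, H\"older's inequality and \eqref{SP} give
\[
h^{-1}\|\eta\|_{L^2(F)}^2\le C\|\nabla\eta\|_{L^2(U_j)}^2+Ch^{n-2}\bar\eta_j^{\,2},
\]
and $h^{n-2}\bar\eta_j^{\,2}\le C\|\eta\|_{L^2(D_j)}^2$ because $d^{n-1}=h^{n-2}$. This proves \eqref{cell}. Summing over $j$ and using the trace theorem, we get $\|\eta\|_V\ge cA$.
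\end{proof}

The data in Theorem \ref{T2} depend on $h$. For $r=2$, a single datum defeats first-order convergence on all meshes at once.

\begin{theorem}\label{T3}
Assume that (G) holds at two distinct points. (For $n\ge3$ this follows from (G). For $n=2$ it holds, for example, if $\Omega$ is a square and $\Gamma_1$ is one side.) Then there are $g\in H$ and $q\in Q$ such that $u\in H^2(\Omega)$ and, for all $\alpha>0$, all small $h$ and all triangulations $\tau_h$ as in Section 2,
\[
\|u-u_h\|_V\ge c\,\frac{h\,|\log h|^{1/2}}{\log|\log h|}.
\]
\end{theorem}

\begin{proof}
Take disjoint balls around the two points. Lemma \ref{L3} and its proof are unchanged when the construction is made in both balls at once. Let $s_k=(1.2)^k$. Place the pair \eqref{block} with $s=s_k$ in the first ball for even $k$, and in the second for odd $k$. With $k_0$ large, put
\[
\tilde u=\sum_{k\ge k_0}k^{-1}\tilde u_{s_k},\qquad \nu=\sum_{k\ge k_0}k^{-1}\nu_{s_k},\qquad\mu=0 .
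\]
The $k$-th pair vanishes unless $0.95s_k<t<1.25s_k+\log2$, and $0.95s_{k+2}=1.368s_k$. So different pairs have disjoint supports. Therefore $\nu\tilde u=0$, and the two series converge in $H^2(\Omega)$ and in $Q$ respectively.

Given $h$, choose $k$ such that $s_k$ satisfies \eqref{window}. The proof of \eqref{edge} applies to the $k$-th pair with $\beta=c\sqrt{s_k}/k$, since the other pairs only increase $\lambda(\varphi_z)$. Hence $\|\nabla\eta\|_H\ge c\sqrt{s_k}\,h/k$. Finally, $k\le C\log|\log h|$.
\end{proof}

For $n\le3$, the Lagrange interpolant of this state belongs to $K_{+h}$ and has error $O(h)$. So $u_h$ is not a quasi-best approximation of $u$ from $K_{+h}$.

\medskip
\noindent\textbf{Remark 1}: The range $1<r<3/2$ in \eqref{OTest} adds no new case. By Lemma \ref{L1} b) and the Radon--Nikodym theorem, $\lambda=\mu\,dx+\nu\,ds$ with $0\le\mu\le|g|$ and $0\le\nu\le|q|1_{\Gamma_2}$. Thus $\Delta u\in L^2(\Omega)$ and $\partial u/\partial n\in L^2(\partial\Omega)$. On a Lipschitz domain, an $H^1$ function with these two properties belongs to $H^{3/2}(\Omega)$, with the corresponding estimate \cite{JK}. So the error is $O(h^{1/2})$ for all $g\in H$ and $q\in Q$. Under (G), Theorem \ref{T2} with $r=3/2$ shows that this order is exact for $1<r\le3/2$.

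\subsection{Data bounded in $V'$}

We now allow the constant to depend only on the quantities used in the proof of \eqref{OTest}. A power of $h$ is then lost already in dimension three. Put
\[
\rho_2^*(h)=h|\log h|^{1/2},\qquad \rho_n^*(h)=h^{n/(2n-2)}\quad\text{for }n\ge3 .
\]

\begin{theorem}\label{T4}
i) If $\|u\|_2+\|\ell\|_{V'}\le C_0$, then $\|u-u_h\|_V\le C(\alpha,C_0)\,\rho_n^*(h)$.

\noindent ii) Assume (G). For each small $h$ there are $g\in H$ and $q\in Q$ with $\|u\|_2+\|\ell\|_{V'}\le C$ and $\|u-u_h\|_V\ge c\,\rho_n^*(h)$.
\end{theorem}

\begin{proof}
i) Let $p=2n/(n-2)$ and $\gamma=C$ if $n\ge3$. If $n=2$, let $p=2+2|\log h|$ and $\gamma=C\sqrt p$. In the variable $x/h$, Sobolev's inequality gives $\|f_z\|_{W^{1,p}(B_z)}\le\gamma\xi_z$.

Let $\Lambda\ge1$, and let $C_1$ be a sufficiently large constant. Call a node \emph{large} if $w_z>C_1\zeta_z+\Lambda\gamma\xi_z$, and let $v_h$ be the sum of $w_z\varphi_z$ over the large nodes. By Lemma \ref{L2} and \eqref{nodal},
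\begin{equation}\label{app}
\|u-v_h\|_V\le C\big(m_2(h)+\Lambda\gamma h\big)\|u\|_2 .
\end{equation}
For each large node we construct $\psi_z\in V$, supported in $\omega_z$, such that
\begin{equation}\label{psi}
\psi_z\ge w_z\varphi_z-16u,\qquad \|\psi_z\|_V\le Ch^{n/2-1}\gamma\,\xi_z\,(16/\Lambda)^{p/2-1}.
\end{equation}
For this construction we rescale so that $h=1$.

\emph{Case 1: $P_z\ge w_z/8$ on $\omega_z$.} Put $\psi_z=\varphi_z(16f_z-w_z)^+$. The first inequality in \eqref{psi} holds because $16f_z-w_z\ge w_z-16u$ on $\omega_z$. The function $\psi_z$ vanishes outside $E=\{x\in\omega_z:f_z>w_z/16\}$, and $meas(E)\le(16/\Lambda)^p$ by Chebyshev's inequality. Also $|\psi_z|+|\nabla\psi_z|\le C(|f_z|+|\nabla f_z|)1_E$. H\"older's inequality gives the second inequality in \eqref{psi}.

Case 1 includes all exceptional large nodes, by the definition of $\zeta_z$. It includes the regular ones with $\dist(z,\partial\Omega)\ge2$, by Lemma \ref{L2} b) and \eqref{mid} with $y=z$. For any other large node, choose coordinates in which $\Omega\cap B_z=B_z\cap\{x_n>0\}$. Then $z=(z',z_n)$ with $0\le z_n<2$. Let $\bar z=(z',0)$. If $P_z(\bar z)\ge w_z/2$, then Lemma \ref{L2} b) and \eqref{mid} with $y=\bar z$ put us in Case 1 again. One case remains.

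\emph{Case 2: $P_z(\bar z)<w_z/2$.} Let $\beta=\partial_{x_n}P_z$. Then $\beta z_n>w_z/2$, so $\beta>w_z/4$. Since $P_z\ge-C\xi_z$ on the unit boundary disc centred at $\bar z$, the tangential gradient of $P_z$ is at most $Cw_z$. Thus $|\nabla P_z|\le C\beta$. On $\omega_z$ we have $x_n=\sum_y y_n\varphi_y\ge z_n\varphi_z$, and therefore $w_z\varphi_z\le2\beta x_n$.

Put $\psi_z=(w_z\varphi_z-4u)^+$. It satisfies the first inequality in \eqref{psi} and vanishes outside $E=\{x\in\omega_z:u<\beta x_n/2\}$. Since $u(x',0)\ge0$, almost every $x\in E$ satisfies
\[
\frac1{x_n}\int_0^{x_n}\partial_{x_n}f_z(x',t)\,dt=\beta-\frac{u(x)-u(x',0)}{x_n}>\frac\beta2 .
\]
Hardy's inequality in $L^p$, whose constant is at most $2$, gives $meas(E)\le(4\gamma\xi_z/\beta)^p$. Moreover $4\gamma\xi_z/\beta\le16/\Lambda$ and $|\psi_z|+|\nabla\psi_z|\le C(\beta+|\nabla f_z|)1_E$. H\"older's inequality again gives \eqref{psi}.

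Since $\lambda\ge0$ on $K_+$ and $\lambda(u)=0$, the first inequality in \eqref{psi} implies $\lambda(w_z\varphi_z)\le\lambda(\psi_z)$. By bounded overlap and Lemma \ref{L2} a),
\[
\lambda(v_h)\le\|\lambda\|_{V'}\Big\|\sum\psi_z\Big\|_V\le C(\alpha,C_0)\,\gamma\,h\,(16/\Lambda)^{p/2-1}.
\]
We insert this bound and \eqref{app} in Lemma \ref{L1} a). For $n\ge3$ we have $p/2-1=2/(n-2)$, and we take $\Lambda=h^{-(n-2)/(2n-2)}$. For $n=2$ we take $\Lambda=16e$, so that $(16/\Lambda)^{p/2-1}=h$. In both cases i) follows.

\medskip
ii) For $n=2$, use Theorem \ref{T2}. For $n\ge3$, put $\eps=h^{n/(n-1)}$ and $d=\eps^{(n-2)/(n-1)}$. Then $\eps=o(h)$, $h=o(d)$ and $N\asymp\eps^{2-n}$. Let $\phi$ be as in part C) of the proof of Theorem \ref{T2}, and let $G_j=\Omega\cap B(y_j,\eps)$. Apply Lemma \ref{L3} with
\begin{equation}\label{holes}
\tilde u=\chi\,x_n\Big(1-\sum_j\phi_j\Big),\qquad \phi_j=\phi\Big(\frac{\cdot-y_j}{\eps}\Big),\qquad \mu=\eps^{-2}\sum_j1_{G_j},\qquad\nu=0 .
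\end{equation}
Since $\|x_n\phi_j\|_2^2\le C\eps^{n-2}$, we have $\|u\|_2\le C$. By H\"older's inequality and \eqref{SP},
\[
|\lambda(v)|\le C\sum_j\Big(\eps^{(n-2)/2}\|\nabla v\|_{L^2(U_j)}+\eps^{n-2}|\bar v_j|\Big)\le C\|\nabla v\|_H+C\|v\|_{L^1(\partial\Omega)}.
\]
Hence $\|\ell\|_{V'}\le C$.

For each $j$ we have
\begin{equation}\label{moment}
\sum_z z_n\int_{G_j}\mu\varphi_z\,dx=\int_{G_j}\mu\,x_n\,dx\ge ch^n .
\end{equation}
The sum has boundedly many nonzero terms, and $z_n\le2h$ in each of them. So there is a node $z$ with $z_n>0$ and $\lambda(\varphi_z)\ge ch^{n-1}$ that belongs to a simplex $T$ meeting $G_j$. Interior nodes have height at least $ch$, and $\eps=o(h)$. Therefore $T$ has a vertex $y$ with $y_n=0$. On more than half of $T$ we have $u=x_n$, and there $\nabla u\cdot(z-y)=z_n\ge ch$. Lemma \ref{L3} b) gives $\|\nabla\eta\|_{L^2(U_j)}^2\ge ch^n$. Summing over $j$, we obtain $\|\nabla\eta\|_H^2\ge cNh^n\ge ch^{n/(n-1)}$.
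\end{proof}

\noindent\textbf{Remark 2}: Let $1<r\le2$ and $r<n/2$. Repeat part C) of the proof of Theorem \ref{T2} with the same $d$, but with
\[
\eps=h^{(n-2)/(n-1-r)},\qquad A=(\eps/h)^{(n-2)/2},\qquad \nu=Ah^{n-2}\eps^{1-n}\ \text{on the discs}.
\]
We still have $\eps=o(h)$ and $A^2N\eps^{n-2r}\le C$, so $\|u\|_r\le C$. The mass of each disc is still a constant times $Ah^{n-2}$, so \eqref{cell} holds. By \eqref{SP},
\[
\|\lambda\|_{V'}\le C\big(Ah^{n-2}N^{1/2}\eps^{1-n/2}+A\big)\le C .
\]
Thus, under (G), the error can be at least $ch^{(n-2)(r-1)/(2(n-1-r))}$ with $\|u\|_r+\|\ell\|_{V'}\le C$. This exponent tends to $(r-1)/2$ as $n\to\infty$. So if the constant in \eqref{OTest} depends on the data only through these two norms, no exponent larger than $(r-1)/2$ is valid in all dimensions.

\subsection{Arbitrary data}

For $r=2$, the order in \eqref{OTest} is exact in dimensions two and three if the constant may depend on the data only through the state.

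\begin{theorem}\label{T5}
Let $n\le3$.

\noindent i) If $u\in H^2(\Omega)$, then $\|u-u_h\|_V\le C(\alpha)\,h^{1/2}\|u\|_2$.

\noindent ii) Assume (G). For each small $h$ there are $g\in H$ and $q\in Q$ with $\|u\|_2\le C$ and $\|u-u_h\|_V\ge ch^{1/2}$.
\end{theorem}

\begin{proof}
i) Now $|f_z|\le C\xi_z$ on $B_z$. Put $v_z=w_z$ if $0<w_z\le4\min_{\omega_z}u$, and $v_z=0$ otherwise. Then $v_h=\sum v_z\varphi_z$ satisfies $0\le v_h\le4u$, so $\lambda(v_h)=0$.

If $v_z\ne w_z$, then either $w_z<0$, or $P_z(x)\le w_z/4+C\xi_z$ for some $x\in\omega_z$. For a regular node with $\dist(z,\partial\Omega)\ge2h$, Lemma \ref{L2} b) and \eqref{mid} then give $|w_z|\le C\xi_z$. For the other nodes we get $|w_z|\le C(\xi_z+h|\nabla P_z|)$. These other nodes lie within distance $Ch$ of $\partial\Omega$. By the trace theorem on parallel hyperplanes, the $L^2$ norm of $\nabla u$ on such a neighbourhood of $\partial\Omega$ is at most $Ch^{1/2}\|u\|_2$. From \eqref{gradP} and \eqref{nodal} we obtain $\|u-v_h\|_V\le Ch^{1/2}\|u\|_2$. Lemma \ref{L1} a) concludes the proof.

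ii) Take $d=10h$ and $\eps=e^{-1/h^2}$. Let $\vartheta$ be smooth with $0\le\vartheta\le1$, $\vartheta=0$ on $(-\infty,1]$ and $\vartheta=1$ on $[2,\infty)$. Define $\tilde u$ as in \eqref{holes}, but with
\[
\phi_j=\vartheta\big(\log|x-y_j|/\log\eps\big).
\]
The second derivatives of $x_n\phi_j$ are supported in $\eps^2\le|x-y_j|\le\eps$, where they are bounded by $C/(|x-y_j|\,|\log\eps|)$. Hence $\|x_n\phi_j\|_2^2\le Ch^2$. Since $N\le Ch^{-2}$, we have $\|u\|_2\le C$.

The function $\tilde u$ vanishes on $G_j=\Omega\cap B(y_j,\eps^2)$. Let $\nu=0$, and let $\mu$ be a constant on these sets, so large that \eqref{moment} holds, and zero elsewhere. The argument following \eqref{moment} gives $\|\nabla\eta\|_H^2\ge cNh^n\ge ch$.
\end{proof}

\noindent\textbf{Remark 3}: The last example also limits the method of one-sided approximation, which goes back to Mosco and Strang \cite{MS}. The function $\tilde u\ge0$ is bounded in $H^2(\Omega)\cap H_0^1(\Omega)$. Any $v_h\in V_h$ with $0\le v_h\le\tilde u$ vanishes on each simplex whose interior meets some $G_j$. Therefore $\|\tilde u-v_h\|_V\ge ch^{1/2}$. Even in the plane, a one-sided estimate of the form $Ch\|\tilde u\|_2$ cannot hold up to the boundary.

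\medskip
\noindent\textbf{Remark 4}: All the examples satisfy $u=b$ near $\Gamma_1$, and Lemma \ref{L3} only uses test functions that vanish there. So the lower bounds are independent of $\alpha$, and they also hold for the limit problem with $u=b$ imposed on $\Gamma_1$. In particular, no choice of $\alpha=\alpha(h)$ in the double limit $(h,\alpha)\to(0,\infty)$ of \cite{OT} avoids them.

\section{Conclusion}

Fix $\alpha>0$ and assume (G). For states and data in sufficiently large bounded sets of $H^r(\Omega)$ and $H\times Q$, with $3/2\le r\le2$, the worst-case $H^1$ error on quasi-uniform meshes has exactly the order \eqref{rate}. Table 1 collects the results for $r=2$, where \eqref{OTest} gives $h^{1/2}$ and interpolation suggests $h$. We make no claim of sharpness for the errors in the cost functional or in the optimal control.

\begin{center}
\renewcommand{\arraystretch}{1.4}
{\small
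\begin{tabular}{l|cccc}
Bounded quantities&$n=2$&$n=3$&$n=4$&$n\ge5$\\\hline
$\|u\|_2,\ \|g\|_H,\ \|q\|_Q$&$h|\log h|^{1/2}$&$h|\log h|^{1/2}$&$h|\log h|^{1/2}$&$h^{(3n-6)/(4n-10)}$\\
$\|u\|_2,\ \|\ell\|_{V'}$&$h|\log h|^{1/2}$&$h^{3/4}$&$h^{2/3}$&$h^{n/(2n-2)}$\\
$\|u\|_2$&$h^{1/2}$&$h^{1/2}$&not treated&not treated
\end{tabular}}

\medskip
\emph{Table 1: Exact worst-case orders of $\|u-u_h\|_V$ for states in $H^2(\Omega)$}
\end{center}

\end{document}
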